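\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathscr{C}}

\title{\LARGE \bf Passivity Compensation at a Distance: The Exact Worst-Case Conservatism of Distributed Passivity-Index Conditions for Consensus in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far an agent must look in order to use the passivity surplus of other agents in a consensus condition. We consider undirected networks of scalar input-feedforward passive (IFP) agents with static sector-bounded couplings, described only by their passivity indices and upper sector bounds. Each agent checks a condition on the data within $r$ hops. Conservatism is the worst-case factor of tolerable passivity shortage that is lost relative to the centralised condition. Suppose that each agent's surplus, multiplied by its total coupling gain, is at most $\eta$. We show that the least possible conservatism, over networks of all sizes and degrees, is exactly $\max\{2,\cosh\tau/(\cosh\tau-1)\}$, where $\tau=\arcosh(1+2/\eta)+(r-1)\arcosh(1+1/\eta)$. One scalar inequality per agent attains it. The conservatism therefore falls to $2$ at a finite radius, about $0.93\sqrt\eta$ for large $\eta$, and then stops improving. For networks of at most $n$ agents, with $\eta$ and $\varepsilon\le1/6$ fixed and $n$ large, a radius of order $\sqrt{(1+\eta)/\varepsilon}\,\ln n$ is necessary and sufficient for conservatism $1+\varepsilon$.
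\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Passivity indices allow a shortage of passivity in one part of a feedback system to be set against a surplus in another \cite{DesVid75}. Applied to diffusively coupled networks, they extend the consensus results for passive agents \cite{chopra,arcak} to agents that are only input-feedforward passive (IFP) \cite{PM,li}.

Su, Khong and Su \cite{SKS} distinguish two sources of surplus in such a network: the coupling links and the other agents. They show that the surplus of a link can be used locally, through one inequality per edge. They also show that the remaining agents can jointly offset the shortage of one agent, but that condition involves the whole group. The edge condition has since been extended to plug-and-play interconnection \cite{SKS2} and to relative dissipativity \cite{SCES}. The local conditions of \cite{SKS,SKS2} make little use of the second source. In the edge condition, the surplus of an agent helps only if the agent is a leaf, and it is a penalty if the agent has three or more neighbours. The earlier node condition of Proskurnikov and Mazo \cite{PM} treats every surplus as zero.

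In this work, we ask whether this can be avoided. \emph{How much of the compensation between agents can be certified by a distributed condition, and how far must each agent look?} We allow every deterministic test in which an agent decides from the indices and gains within $r$ hops. Its conservatism is the factor by which the shortages may have to be reduced, from the centralised limit, before the test is passed. The answer depends on a bound $\eta$ on the product of an agent's surplus and its total coupling gain.

Theorem~\ref{thm:main} gives the least worst-case conservatism in closed form for every $r$ and $\eta$, together with a test that attains it. At radius one the value is $\max\{2,1+\eta/2\}$. In comparison, the condition of \cite{PM} has conservatism at least $2(1+\eta)$, and that of \cite{SKS} has no finite conservatism when degrees are unbounded. The theorem also gives the exact value when at most one agent lacks passivity. Both values grow without bound with $\eta$, so compensation between agents is not a local property unless the surplus is limited. Theorem~\ref{thm:size} treats networks of at most $n$ agents. It bounds the conservatism from above when $r\to\infty$ and $n^{1/r}\to q$, and the bound is the exact limit when $q\ge2$ is an integer and $n/q^r\to\infty$.

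The closest work in aim that we know of is that of Peng and Liu \cite{PengLiu}, who study the conservatism caused by restricting the information that subsystems report. Our notion of a test, and the use of networks that look alike locally, come from distributed computing \cite{linial,FKP}. When no agent has a surplus, the problem is to estimate the largest eigenvalue of a weighted Laplacian locally. Distributed estimation of this eigenvalue is studied in \cite{MdV}, and the order $\varepsilon^{-1/2}\ln n$ is familiar from the Lanczos method \cite{KW}. With a surplus, the relevant matrix is a Kron reduction \cite{DB}, whose individual entries already depend on the whole network. Our main tool is a decomposition of this reduction into paths, in the spirit of the path decomposition of flows. The worst path is then found with Zobel's image parameters \cite{zobel}. To our knowledge, the exact values and the dependence on the surplus are new.

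Section~\ref{sec:pre} collects the preliminaries, and Section~\ref{sec:ex} gives two motivating examples. The problem is formulated in Section~\ref{sec:prob} and solved in Section~\ref{sec:main}. Section~\ref{sec:con} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th coordinate vector. For symmetric matrices, $\prec$ and $\preceq$ denote the definite and semidefinite orders, and $\lambda_{\max}$ the largest eigenvalue. The space $\Ltwoe$ consists of the signals on $[0,\infty)$ that are square integrable on bounded intervals. We write $\langle u,y\rangle_T=\int_0^Tu^\top y\,dt$ and $\|u\|_T^2=\langle u,u\rangle_T$.

\subsection{Graph Theory}
All graphs $\mathcal G=(\mathcal N,\cE)$ are finite, simple, undirected and connected, with at least two nodes. The neighbours of $i$ form the set $\mathcal N_i$, and $\dist(i,j)$ is the number of hops between $i$ and $j$. The incidence matrix $D$ has one column $e_i-e_j$ for each link $\{i,j\}$. A walk may repeat nodes and links.

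We use the following result of Marcus, Spielman and Srivastava \cite{MSS}, obtained by successive 2-lifts of the complete bipartite graph. For all integers $\Delta\ge3$ and $j\ge1$, there is a connected $\Delta$-regular bipartite graph on $2^j\Delta$ nodes whose adjacency eigenvalues, other than $\pm\Delta$, have modulus at most $2\sqrt{\Delta-1}$. Such a graph is called a bipartite Ramanujan graph.

\subsection{Passivity}
\begin{definition}
A causal operator $H:\Ltwoe\to\Ltwoe$ is $\nu$-IFP if, for some $\beta\in\R$,
\[
\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\beta,\qquad\forall u\in\Ltwoe,\ \forall T\ge0 .
\]
\end{definition}

An agent with index $\nu>0$ is a \emph{surplus agent}, and one with $\nu<0$ is \emph{short}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motivating Examples}\label{sec:ex}

Let $\nu_i$ be the index of agent $i$, and let $\alpha_{ij}$ be the upper sector bound, or gain, of link $\{i,j\}$. Put $\Xi=\diag\{\nu_i\}$ and $\Lambda=\diag\{1/\alpha_{ij}\}$. The centralised consensus condition behind \cite{SKS} is
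\begin{equation}\label{eq:central}
\Lambda+D^\top\Xi D\succ0 .
\end{equation}
Both examples have unit gains.

\subsection{A surplus that depends on a distant agent}
Consider a path of $n$ agents. The first has index $-K$ and all others have index $\sigma>0$. By \cite[Proposition 1]{SKS}, \eqref{eq:central} holds for $K\le\sigma/(n-1)$. Now lower the index of the last agent to zero. On a unit flow along the path, the quadratic form in \eqref{eq:central} equals $n-1-K$. Hence $K<n-1$ is needed, however large $\sigma$ is. The shortage that the first agent can afford depends strongly on an agent $n-1$ hops away.

\subsection{A surplus that is counted twice}
Join each of two agents of index $-K$ to the same $M$ agents of index $\sigma$, where $M\ge1+\sigma$. The star formed by the links of one short agent satisfies \eqref{eq:central} for $K<(1+\sigma)/M$. So does the path formed by the two links of a surplus agent. In the whole network, however, a unit flow along each of the $M$ routes gives the value $2M-2KM^2$, so $K<1/M$ is needed. Both short agents rely on the same surplus. No agent can detect this from its own links, and a factor $1+\sigma$ is lost.

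We shall see that an example of the second kind, with longer and suitably weighted routes, is the worst case at every radius at which the loss exceeds $2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{sec:prob}

We use the network model of \cite{SKS}:
\begin{equation}\label{eq:net}
y_i=H_iu_i,\qquad u_i=-\sum_{j\in\mathcal N_i}\vartheta_{ij}(y_i+w_i-y_j-w_j),\qquad i\in\mathcal N .
\end{equation}
The signals are scalar, $H_i$ is $\nu_i$-IFP, and $w_i\in\Ltwoe$ is noise. The couplings are static, with $\vartheta_{ij}(0)=0$, $\vartheta_{ji}(-x)=-\vartheta_{ij}(x)$ and $0<\underline\alpha_{ij}\le\vartheta_{ij}(x)/x\le\alpha_{ij}$ for $x\ne0$. Let $U,Y,W$ be the stacked signals.

\begin{definition}
The network \eqref{eq:net} achieves input-output consensus if there are constants $C_1,C_2$ such that $\|D^\top Y\|_T\le C_1\|D^\top W\|_T+C_2$ for all solutions in $\Ltwoe$ and all $T\ge0$. The triple $(\mathcal G,\nu,\alpha)$ is the \emph{profile} of the network. A profile is \emph{safe} if every network with that profile achieves input-output consensus.
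\end{definition}

Write $\Xi=\Xi_+-\Xi_-$, where $\Xi_\pm=\diag\{\max\{\pm\nu_i,0\}\}$. The \emph{load} of a profile is the largest ratio of shortage to surplus,
\begin{equation}\label{eq:load}
\mu=\max_{f\ne0}\frac{f^\top D^\top\Xi_-Df}{f^\top(\Lambda+D^\top\Xi_+D)f}.
\end{equation}
Condition \eqref{eq:central} says that $\mu<1$. Multiplying all negative indices by a positive constant multiplies $\mu$ by that constant. The next lemma shows that the load is the right benchmark.

\begin{lemma}\label{lem:load}
A profile is safe if $\mu<1$, and it is not safe if $\mu>1$.
\end{lemma}

\begin{proof}
The first claim is contained in the proof of \cite[Theorem 2]{SKS}, which we recall. Let $V$ collect the outputs of the couplings, so that $U=-DV$. The IFP and sector inequalities give
\[
\langle V,D^\top W\rangle_T\ge\langle V,(\Lambda+D^\top\Xi D)V\rangle_T+\sum_i\beta_i .
\]
Under \eqref{eq:central}, $\|V\|_T$ is therefore bounded by an affine function of $\|D^\top W\|_T$. The claim follows from $\|V\|_T\ge(\min\underline\alpha_{ij})\|D^\top(Y+W)\|_T$.

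Suppose that $\mu>1$. Take $\vartheta_{ij}(x)=\alpha_{ij}x$ and, for $\delta>0$,
\[
H_i(s)=\frac\delta s+\nu_i\quad(\nu_i\ge0),\qquad H_i(s)=\frac\delta s+\frac{\nu_i}{1+\delta s}\quad(\nu_i<0).
\]
Each $H_i-\nu_i$ is positive real, so a minimal realisation of $H_i$ is $\nu_i$-IFP from any initial state. For small $\delta$, the symmetric matrix $\Lambda+D^\top\diag\{H_i(s)\}D$ has a negative eigenvalue at $s=1$. It tends to $\Lambda+D^\top\Xi_+D\succ0$ as $s\to+\infty$. Hence the loop is well posed, and the matrix has a null vector $f\neq0$ at some real $s_0>1$. For suitable initial states and $W=0$, the signals $V=fe^{s_0t}$, $U=-DV$ and $Y=\diag\{H_i(s_0)\}U$ solve \eqref{eq:net}. Then $D^\top Y=\Lambda V$ grows exponentially.
\end{proof}

For an agent $o$ and an integer $r\ge1$, let $\cE_r(o)$ be the set of links with an end within $r-1$ hops of $o$. The \emph{view} of $o$ consists of these links, their gains, and the indices of their ends.

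\begin{definition}
In a \emph{test of radius $r$}, each agent $o$ accepts or rejects according to an arbitrary function of $o$, the graph $\mathcal G$ and the view of $o$. A profile \emph{passes} if all agents accept. On a class $\cC$ of profiles, the test is \emph{valid} if every profile that passes is safe. It has \emph{conservatism at most $c$} if every profile with $\mu<1/c$ passes. The infimum of such $c$ over all valid tests of radius $r$ is denoted by $c_r(\cC)$.
\end{definition}

The conditions of \cite{PM,SKS} are tests of radius one. Giving the agents the whole graph only strengthens our lower bounds, and the tests that we construct use the view alone.

Let $d_i=\sum_{j\in\mathcal N_i}\alpha_{ij}$. The links of agent $i$, taken in parallel, have surplus $1/d_i$, so $\nu_id_i$ compares the surplus of the agent with that of its links. For $\eta\ge0$, define
\[
\cC_\eta=\{\text{profiles with }\nu_id_i\le\eta\text{ for all }i\}.
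\]
Let $\cC^1_\eta$ be the subclass with at most one short agent, and $\cC_{\eta,n}$ the subclass with at most $n$ agents. Our goal is to determine $c_r$ for these classes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:main}

The results are expressed through the decreasing sequence $\rho_k=1/\cosh\tau_k$, where $\tau_0=0$ and
\begin{equation}\label{eq:tau}
\tau_k=\arcosh\Big(1+\frac2\eta\Big)+(k-1)\arcosh\Big(1+\frac1\eta\Big),\qquad k\ge1 .
\end{equation}
For $\eta=0$, we set $\rho_0=1$ and $\rho_k=0$ for $k\ge1$.

\subsection{Reduction to a Resistive Network}

A profile without short agents has load zero, so assume that there is at least one. Call the agents in $\cS=\{i:\nu_i\le0\}$ \emph{terminals}, and let $N=\diag\{|\nu_i|:i\in\cS\}$. Define
\begin{equation}\label{eq:energy}
\Phi(z)=\sum_{\{i,j\}\in\cE}\alpha_{ij}(z_i-z_j)^2+\sum_{i\notin\cS}\frac{z_i^2}{\nu_i},\qquad x^\top Ax=\min_{z:\,z_{\cS}=x}\Phi(z).
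\end{equation}
The symmetric matrix $A$ is the Kron reduction of a circuit in which the links are conductances $\alpha_{ij}$ and each surplus agent is grounded through a resistance $\nu_i$. Let $D_\cS$ consist of the rows of $D$ indexed by $\cS$. The matrix inversion lemma gives $A=D_\cS(\Lambda+D^\top\Xi_+D)^{-1}D_\cS^\top$. Hence
\[
\mu=\lambda_{\max}(N^{1/2}AN^{1/2}).
\]

Define $\Phi^o$ and $A^o$ in the same way, with the links outside $\cE_r(o)$ omitted from \eqref{eq:energy}. Put
\[
\mu_o=\lambda_{\max}(N^{1/2}A^oN^{1/2}),\qquad g_o=(A^o)_{oo}\quad(o\in\cS).
\]
Both depend only on the view of $o$. In circuit terms, $g_o$ is the conductance from $o$ to ground within its view, when the other terminals are grounded. Since $A^o\preceq A$, we have $\mu_o\le\mu$, and $|\nu_o|g_o\le\mu_o$ for $o\in\cS$.

\begin{lemma}\label{lem:ratio}
If $\cC$ is one of $\cC_\eta$, $\cC_\eta^1$ and $\cC_{\eta,n}$, then $c_r(\cC)$ is the supremum of $\mu/\max_o\mu_o$ over the profiles in $\cC$ that have a short agent.
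\end{lemma}

\begin{proof}
If $c$ bounds this ratio, the test $c\mu_o<1$ is valid by Lemma~\ref{lem:load}. Its conservatism is at most $c$ because $\mu_o\le\mu$.

Conversely, suppose that a valid test has conservatism at most $c$, and that some profile has $\mu>c\max_o\mu_o$. Rescale its negative indices so that $\mu>1>c\max_o\mu_o$. Fix $o$, and multiply the gains outside $\cE_r(o)$ by a small $\delta>0$. The new profile lies in $\cC$, with the same graph and the same view at $o$. As $\delta\to0$, its load tends to $\mu_o<1/c$, since the block eliminated in \eqref{eq:energy} stays positive definite. For small $\delta$ it passes, so $o$ accepts this view. This holds for every $o$. The profile with $\mu>1$ therefore passes, contrary to Lemma~\ref{lem:load}.
\end{proof}

\subsection{Passivity Compensation Along Paths}

We first treat two terminals joined by a path of surplus agents. A \emph{ladder} of length $m$ is a quadratic form
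\begin{equation}\label{eq:ladder}
\sum_{k=1}^ma_k(z_k-z_{k-1})^2+\sum_{k=1}^{m-1}b_kz_k^2,\qquad a_k>0,\quad b_k\ge\frac{a_k+a_{k+1}}\eta .
\end{equation}
It describes a path in $\cC_\eta$ with gains $a_k$ and interior indices $1/b_k$. If $\eta=0$, only $m=1$ occurs. Let $Q(x,x')$ be the minimum of \eqref{eq:ladder} subject to $z_0=x$ and $z_m=x'$.

\begin{lemma}\label{lem:ladder}
For every ladder of length $m$,
\begin{equation}\label{eq:Q}
Q(x,x')=Gx^2+G'x'^2-2\rho\sqrt{GG'}\,xx'
\end{equation}
with $G,G'>0$ and $0<\rho\le\rho_{m-1}$. Moreover, $G=G'$ and $\rho=\rho_{m-1}$ for the \emph{matched ladder}, defined by
\[
a_1=a_m=1,\qquad a_k=\sqrt{\frac{\eta+1}{2\eta+1}}\quad(1<k<m),\qquad b_k=\frac{a_k+a_{k+1}}\eta .
\]
\end{lemma}

\begin{proof}
The case $m=1$ is immediate, so let $m\ge2$. At the minimiser, the currents $I_k=a_k(z_{k-1}-z_k)$ satisfy $I_k=I_{k+1}+b_kz_k$. Thus $[x\ \ I_1]^\top=\Gamma\,[x'\ \ I_m]^\top$, where
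\[
\Gamma=R(a_1)S(b_1)R(a_2)\cdots S(b_{m-1})R(a_m),\qquad
R(a)=\begin{bmatrix}1&1/a\\0&1\end{bmatrix},\quad S(b)=\begin{bmatrix}1&0\\b&1\end{bmatrix}.
\]
Summation by parts and $\det\Gamma=1$ give
\[
Q(x,x')=xI_1-x'I_m=\frac{\Gamma_{22}x^2-2xx'+\Gamma_{11}x'^2}{\Gamma_{12}} .
\]
This is \eqref{eq:Q} with $\rho=(\Gamma_{11}\Gamma_{22})^{-1/2}$.

The entries of $\Gamma$ are nondecreasing in each $b_k$, so it suffices to bound $\rho$ when $b_k=(a_k+a_{k+1})/\eta$. Then $\Gamma=X_1\cdots X_m$, where
\[
X_1=R(a_1)S(a_1/\eta),\qquad X_k=S(a_k/\eta)R(a_k)S(a_k/\eta)\quad(1<k<m),\qquad X_m=S(a_m/\eta)R(a_m).
\]
For a matrix $X$ with nonnegative entries and determinant one, define $\tau(X)\ge0$ by $\cosh^2\tau(X)=X_{11}X_{22}$. Then $\sinh^2\tau(X)=X_{12}X_{21}$. For two such matrices, the Cauchy--Schwarz inequality gives
\begin{align*}
\cosh\tau(XZ)&=\sqrt{(X_{11}Z_{11}+X_{12}Z_{21})(X_{22}Z_{22}+X_{21}Z_{12})}\\
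&\ge\cosh\tau(X)\cosh\tau(Z)+\sinh\tau(X)\sinh\tau(Z),
\end{align*}
that is, $\tau(XZ)\ge\tau(X)+\tau(Z)$. Define $\theta_0,\theta_1>0$ by $\cosh^2\theta_0=\cosh\theta_1=1+1/\eta$, so that $\cosh2\theta_0=1+2/\eta$. Whatever the $a_k$ are, $\tau(X_1)=\tau(X_m)=\theta_0$ and $\tau(X_k)=\theta_1$ for $1<k<m$. Therefore $\tau(\Gamma)\ge2\theta_0+(m-2)\theta_1=\tau_{m-1}$, which means $\rho\le\rho_{m-1}$.

For the matched ladder, put $\lambda=\sqrt{\eta+1}/\eta$ and
\[
\Omega(\theta)=\begin{bmatrix}\cosh\theta&\lambda^{-1}\sinh\theta\\ \lambda\sinh\theta&\cosh\theta\end{bmatrix},\qquad
\Pi=\diag\{\cosh\theta_0,\ 1/\cosh\theta_0\}.
\]
Direct multiplication shows that $X_1=\Pi\,\Omega(\theta_0)$, $X_k=\Omega(\theta_1)$ for $1<k<m$, and $X_m=\Omega(\theta_0)\Pi^{-1}$. Hence $\Gamma=\Pi\,\Omega(\tau_{m-1})\Pi^{-1}$, and $\Gamma_{11}=\Gamma_{22}=\cosh\tau_{m-1}$.
\end{proof}

The next lemma reduces an arbitrary network to paths. Cutting a circuit into separate paths usually lowers the minimum in \eqref{eq:energy}. We show that, for any one choice of terminal values, it can be done without loss. Put $\zeta_i=1/(\nu_id_i)$ for surplus agents and $\zeta_i=0$ for terminals.

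\begin{lemma}\label{lem:strand}
Fix $x\in\R^{\cS}$, and let $\varphi$ be the minimiser in \eqref{eq:energy}. There is a finite family of walks $\omega=(v_0,\dots,v_m)$, called \emph{strands}, whose interior nodes are surplus agents. Each carries weights $a_1,\dots,a_m>0$ on its links, and the following hold.
\begin{enumerate}
\item[(i)] The weights of all occurrences of a link $\{i,j\}$ in the strands add up to $\alpha_{ij}$.
\item[(ii)] With $a_0=a_{m+1}=0$, the vector $(\varphi_{v_0},\dots,\varphi_{v_m})$ minimises
\begin{equation}\label{eq:strand}
\Phi_\omega(z)=\sum_{k=1}^ma_k(z_k-z_{k-1})^2+\sum_{k=0}^m\zeta_{v_k}(a_k+a_{k+1})z_k^2
\end{equation}
among all $z\in\R^{m+1}$ that agree with it at those ends of $\omega$ that are terminals.
\end{enumerate}
\end{lemma}

\begin{proof}
For a surplus agent $i$ and $j\in\mathcal N_i$, put
\[
J(i,j)=\alpha_{ij}\big((1+\zeta_i)\varphi_i-\varphi_j\big).
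\]
Minimality of $\varphi$ gives $\sum_jJ(i,j)=0$. Call a walk \emph{alternating} if each interior node $v_k$ is a surplus agent with $J(v_k,v_{k-1})J(v_k,v_{k+1})<0$. At such a node, $(1+\zeta_{v_k})\varphi_{v_k}$ lies strictly between $\varphi_{v_{k-1}}$ and $\varphi_{v_{k+1}}$, so
\[
|\varphi_{v_k}|<\max\{|\varphi_{v_{k-1}}|,|\varphi_{v_{k+1}}|\}.
\]
The sequence $|\varphi_{v_k}|$ thus consists of a strictly decreasing part followed by a strictly increasing part. In particular, an alternating walk has at most $2|\mathcal N|$ nodes. The strands are the alternating walks with $m\ge1$ that cannot be extended at either end. A walk and its reversal are counted separately. Since $\sum_jJ(i,j)=0$, a walk that reaches $i$ from $j$ cannot be extended there if and only if $i$ is a terminal or $J(i,j)=0$.

For $J(i,j)\neq0$, let $p(i,j)=2|J(i,j)|/\sum_l|J(i,l)|$. For fixed $i$, these numbers add up to one over the neighbours with $J(i,j)>0$, and also over those with $J(i,j)<0$. Write $\alpha_k$ for the gain of the $k$th link of $\omega$, and define
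\[
a_k=\frac{\alpha_k\pi_k}2,\qquad \pi_k=\prod_{l=1}^{k-1}p(v_l,v_{l-1})\prod_{l=k}^{m-1}p(v_l,v_{l+1}).
\]
Start from an oriented link and extend it at both ends to a strand, choosing each admissible step with probability $p$. Then $\pi_k$ is the probability of obtaining $\omega$ with the starting link in place $k$. These probabilities add up to one for each of the two orientations, which proves (i).

At an interior position $k$, the partial derivative of $\Phi_\omega$ at $(\varphi_{v_0},\dots,\varphi_{v_m})$ is
\[
\pi_kJ(v_k,v_{k-1})+\pi_{k+1}J(v_k,v_{k+1}).
\]
It vanishes, because the two terms have opposite signs and $\pi_k/\pi_{k+1}=|J(v_k,v_{k+1})|/|J(v_k,v_{k-1})|$. If $v_0$ is not a terminal, the derivative at position $0$ is $\pi_1J(v_0,v_1)=0$, and likewise at $v_m$. Since $\Phi_\omega$ is convex, (ii) follows.
\end{proof}

For $z\in\R^{\mathcal N}$, we write $\Phi_\omega(z)$ for $\Phi_\omega(z_{v_0},\dots,z_{v_m})$. Let $\Phi_\omega^o$ be \eqref{eq:strand} with the terms of the first sum omitted for links outside $\cE_r(o)$. By (i),
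\begin{equation}\label{eq:split}
\Phi=\sum_\omega\Phi_\omega,\qquad\Phi^o=\sum_\omega\Phi_\omega^o .
\end{equation}
By (ii), a strand with no terminal end has $\Phi_\omega(\varphi)=0$. For a profile in $\cC_\eta$, a strand with two terminal ends is a ladder, and $\Phi_\omega(\varphi)=Q(x_{v_0},x_{v_m})$.

Long strands can be estimated from their two ends. Suppose that $m>k\ge1$ and that $v_0$ is a terminal. The \emph{$k$-head} at $v_0$ consists of the terms with indices $1,\dots,k$ in both sums of \eqref{eq:strand}. Let $\kappa$ be its minimum subject to $z_0=1$. Define the $k$-head at $v_m$, and $\kappa'$, by reversing the strand. The two heads have no term in common if $m>2k$. Put
\[
B_{\omega,k}=\kappa x_{v_0}^2+\kappa'x_{v_m}^2,
\]
omitting the term of any end that is not a terminal.

\begin{lemma}\label{lem:head}
For a profile in $\cC_\eta$ and a strand of length $m>k\ge1$, we have $\Phi_\omega(\varphi)\le B_{\omega,k}/(1-\rho_k)$. If $x$ has nonnegative entries, then $\Phi_\omega(\varphi)\le B_{\omega,k}/(1-\rho_k^2)$.
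\end{lemma}

\begin{proof}
Let $v_0$ be a terminal. Its $k$-head, together with the next link, is a ladder of length $k+1$. Let $Q_1$ be the form \eqref{eq:Q} of this ladder. By Lemma~\ref{lem:ladder},
\[
\kappa=\min_{x'}Q_1(1,x')\ge(1-\rho_k^2)Q_1(1,0).
\]
Extend the minimiser for $Q_1(1,0)$ by zeros. This gives $z\in\R^{m+1}$ with $z_0=1$, $z_m=0$ and $\Phi_\omega(z)\le\kappa/(1-\rho_k^2)$. If the strand has only one terminal end, both claims follow from Lemma~\ref{lem:strand}(ii).

Otherwise the strand is a ladder, and we have shown that $G\le\kappa/(1-\rho_k^2)$ and, by symmetry, $G'\le\kappa'/(1-\rho_k^2)$. Since $\rho\le\rho_{m-1}\le\rho_k$,
\[
Q(x_{v_0},x_{v_m})\le(1+\rho_k)\big(Gx_{v_0}^2+G'x_{v_m}^2\big).
\]
This proves the first claim. If $x_{v_0}x_{v_m}\ge0$, the factor $1+\rho_k$ can be dropped.
\end{proof}

\subsection{Passivity Compensation in Networks of Arbitrary Size}

Long paths are one obstacle to local certification. Rapidly growing neighbourhoods are another, and the following lemma quantifies their effect. For $\Delta\ge3$, define $\psi_\Delta\in(0,\pi/2)$ by $\cos\psi_\Delta=2\sqrt{\Delta-1}/\Delta$.

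\begin{lemma}\label{lem:exp}
Let $\Delta\ge3$ and $h,\ell\ge1$ be integers, with $\ell=1$ if $\eta=0$. There is a constant $C=C(\Delta,h,\ell)$ such that, for all $r\ge1$ and $n\ge2$,
\[
c_r(\cC_{\eta,n})\ge\frac{1+\rho_{\ell-1}}{1+\rho_{\ell-1}\cos(\psi_\Delta/h)+C(\Delta-1)^{r/(h\ell)}/n}.
\]
\end{lemma}

\begin{proof}
Take a $\Delta$-regular bipartite Ramanujan graph, and subdivide each edge into $h$ edges. The resulting graph $\mathcal K$ is bipartite. Let $P$ be its normalised adjacency matrix, with entry $(\deg i\,\deg j)^{-1/2}$ for each edge $\{i,j\}$.

We claim that, apart from the simple eigenvalues $\pm1$, all eigenvalues of $P$ have modulus at most $\cos(\psi_\Delta/h)$. The spectrum is symmetric, so it suffices to exclude $\cos\psi$ with $0<h\psi<\psi_\Delta$. Such an eigenvalue gives a function $f\neq0$ whose average over the neighbours of each node is $\cos\psi$ times its value there. On the path that replaces an edge $\{i,j\}$, the value of $f$ at distance $k$ from $i$ is
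\[
\frac{f_i\sin((h-k)\psi)+f_j\sin(k\psi)}{\sin(h\psi)} .
\]
Hence $f$ does not vanish on all the original nodes. The equation at such a node $i$ says that the average of $f_j$ over its original neighbours is $\cos(h\psi)f_i$. As $\cos\psi_\Delta<\cos(h\psi)<1$, this contradicts the Ramanujan property.

Make the nodes of $\mathcal K$ terminals, and replace each edge by a matched ladder of length $\ell$. Give terminal $i$ the index $-1/(G\deg i)$, with $G$ as in \eqref{eq:Q}. The profile lies in $\cC_\eta$, and
\[
N^{1/2}AN^{1/2}=I-\rho_{\ell-1}P,\qquad\mu=1+\rho_{\ell-1}.
\]
The available sizes double at each step, so for large $n$ we can choose the number of agents between $n/2$ and $n$. Smaller $n$ are covered by enlarging $C$, since $c_r\ge1$.

The matrix $A^o$ vanishes outside the terminals within $r$ hops of $o$. Their number is $O((\Delta-1)^{r/(h\ell)})$. The unit eigenvector $\chi$ of $P$ for the eigenvalue $-1$ has $\chi_i^2=O(1/n)$. The implied constants depend only on $\Delta,h,\ell$. For a unit vector $v$ supported on these terminals,
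\[
-v^\top Pv\le\cos(\psi_\Delta/h)+(\chi^\top v)^2\le\cos(\psi_\Delta/h)+C(\Delta-1)^{r/(h\ell)}/n .
\]
Since $A^o\preceq A$, every $\mu_o$ is at most the denominator in the statement. Lemma~\ref{lem:ratio} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta\ge0$ and every integer $r\ge1$,
\begin{equation}\label{eq:main}
c_r(\cC_\eta)=\max\Big\{2,\ \frac1{1-\rho_r}\Big\},\qquad c_r(\cC_\eta^1)=\frac1{1-\rho_r^2}.
\end{equation}
For either class, let $c$ be the value in \eqref{eq:main}. A network \eqref{eq:net} with a profile in that class achieves input-output consensus if
\begin{equation}\label{eq:test}
c\,|\nu_o|\,g_o<1\qquad\text{for every short agent }o,
\end{equation}
and this test attains the conservatism $c$.
\end{theorem}

\begin{proof}
Since $|\nu_o|g_o\le\mu$, every profile with $\mu<1/c$ passes \eqref{eq:test}. We show that the test is valid, and then that no valid test does better.

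\emph{Validity on $\cC_\eta$.} By Lemma~\ref{lem:load}, it suffices to prove that $A\preceq c\diag\{g_o\}$. Fix $x\in\R^\cS$, and take $\varphi$ and the strands from Lemma~\ref{lem:strand}. For $o\in\cS$, let $z^o$ minimise $\Phi^o$ subject to $z_\cS=x_oe_o$. By \eqref{eq:split},
\[
x^\top Ax=\sum_\omega\Phi_\omega(\varphi),\qquad\sum_{o\in\cS}g_ox_o^2=\sum_\omega L_\omega,\qquad\text{where }L_\omega=\sum_{o\in\cS}\Phi_\omega^o(z^o).
\]
We check that $\Phi_\omega(\varphi)\le cL_\omega$ for each strand with a terminal end. Let $m$ be its length.

Suppose first that $m\le r$, or that both ends are the same terminal and $m\le2r$. Then the whole strand lies in the view of each of its terminal ends. If only one terminal $o$ occurs as an end, then $z^o$ and $\varphi$ agree there, and Lemma~\ref{lem:strand}(ii) gives $\Phi_\omega(\varphi)\le\Phi_\omega(z^o)\le L_\omega$. If the ends are distinct terminals $o$ and $o'$, then
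\[
\Phi_\omega(\varphi)=Q(x_o,x_{o'})\le2Q(x_o,0)+2Q(0,x_{o'})\le2\Phi_\omega(z^o)+2\Phi_\omega(z^{o'})\le2L_\omega .
\]

In all other cases $m>r$. The $r$-head at a terminal end $o$ is part of $\Phi^o_\omega$. If both heads belong to the same terminal, then $m>2r$, and they have no term in common. Hence $L_\omega\ge B_{\omega,r}$, and Lemma~\ref{lem:head} gives $\Phi_\omega(\varphi)\le L_\omega/(1-\rho_r)$.

\emph{Validity on $\cC^1_\eta$.} Let $o$ be the short agent, so that $\mu=|\nu_o|A_{oo}$. Repeat the argument with $x=e_o$. Only strands with an end at $o$ contribute to $x^\top Ax$. The factor $2$ is not needed, because $z^o$ and $\varphi$ agree at all terminals. The second bound of Lemma~\ref{lem:head} applies to the long strands. Thus $A_{oo}\le g_o/(1-\rho_r^2)$.

\emph{Optimality.} In Lemma~\ref{lem:exp}, take $h=\ell=1$, let $n\to\infty$, and then let $\Delta\to\infty$. This gives $c_r(\cC_\eta)\ge2$. As $c_r(\cC_\eta^1)\ge1$, the case $\eta=0$ is complete.

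For $\eta>0$, join two terminals by $M$ internally disjoint matched ladders of length $r+1$. By Lemma~\ref{lem:ladder},
\[
A=MG\begin{bmatrix}1&-\rho_r\\-\rho_r&1\end{bmatrix}.
\]
Fix an agent $o$ and a ladder that contains it. Each other ladder contains a node at distance $r+1$ from $o$, and the links at that node are not in the view of $o$. That ladder therefore contributes to $A^o$ a form $G_1x^2+G_2x'^2\le Q(x,x')$ with no cross term. It follows that $G_1\le\min_{x'}Q(1,x')=(1-\rho_r^2)G$, and likewise for $G_2$. Hence
\[
A^o\preceq\big((M-1)(1-\rho_r^2)+2\big)G\,I .
\]
If both terminals have index $-1$, then $\mu=MG(1+\rho_r)$. If their indices are $-1$ and $0$, then $\mu=MG$. Letting $M\to\infty$ in Lemma~\ref{lem:ratio} gives $c_r(\cC_\eta)\ge1/(1-\rho_r)$ and $c_r(\cC^1_\eta)\ge1/(1-\rho_r^2)$.
\end{proof}

\begin{remark}
The value $c_r(\cC_\eta)$ equals $2$ exactly when $\tau_r\ge\arcosh2$. For large $\eta$, the least such radius is asymptotic to $\sqrt{\eta/2}\,\arcosh2\approx0.93\sqrt\eta$. Looking further brings no gain in the worst case. For $\eta=100$, the values at $r=1,2,3,5,8$ are approximately $51$, $18.0$, $9.43$, $4.26$ and $2.26$, and the value is $2$ for all $r\ge9$.

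For fixed $r$, both expressions in \eqref{eq:main} tend to infinity with $\eta$. Without a bound on the surplus, no valid test of fixed radius has finite conservatism, even if only one agent is short. Condition \eqref{eq:test} can still be applied to any network once each agent reports the smaller index $\min\{\nu_i,\eta/d_i\}$.
\end{remark}

\begin{remark}
At radius one, the optimal test on $\cC_\eta$ reads
\[
\max\Big\{2,\ 1+\frac\eta2\Big\}\,|\nu_o|\sum_{j\in\mathcal N_o}\frac{\alpha_{oj}}{1+\alpha_{oj}\max\{\nu_j,0\}}<1 .
\]
The condition of \cite{PM}, stated there for linear couplings on directed graphs, is $2|\nu_o|d_o<1$. A short agent joined by a unit gain to one agent of index $\eta$ has load $|\nu_o|/(1+\eta)$. The conservatism of that condition is therefore at least $2(1+\eta)$.

The condition of \cite{SKS} is
\begin{equation}\label{eq:SKS}
\frac1{\alpha_{ij}}+\nu_i+\nu_j-(|\mathcal N_i|-1)|\nu_i|-(|\mathcal N_j|-1)|\nu_j|>0\qquad\text{for all }\{i,j\}\in\cE .
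\end{equation}
Take a star with a short centre $o$ and $M$ leaves of index zero, with one unit gain and all other gains very small. The load is close to $|\nu_o|$, while \eqref{eq:SKS} requires $M|\nu_o|<1$. So \eqref{eq:SKS} has no finite conservatism. The weighted version in \cite[Lemma 1]{SKS2} can fail even at load zero. On the complete graph with four nodes and all indices and gains equal to one, it asks for positive link weights such that three times each weight is at least the sum of its four neighbours. Summing over the links shows that none exist.
\end{remark}

\subsection{Passivity Compensation in Networks of Bounded Size}

The lower bound $2$ in Theorem~\ref{thm:main} comes from very large networks. It can be overcome once the radius is comparable to the logarithm of the number of agents. For real $q\ge1$, define
\[
F_\eta(q)=\sup_{\ell\ge1}\frac{1+\rho_{\ell-1}}{1+\rho_{\ell-1}\sech(\frac\ell2\ln q)} .
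\]
The proof below combines the strands with a localisation by unit vectors, as used for operator norms in \cite{sako}. Exponential weights play a similar role in graph decomposition \cite{MPX}. The hyperbolic secant also links growth and spectral radius for random walks on groups \cite{GMM}.

\begin{theorem}\label{thm:size}
Fix $\eta\ge0$, and consider a sequence of pairs $(r,n)$ with $r\to\infty$ and $n^{1/r}\to q\in[1,\infty)$. Then
\[
\limsup c_r(\cC_{\eta,n})\le F_\eta(q).
\]
If, in addition, $q\ge2$ is an integer and $n/q^r\to\infty$, then $c_r(\cC_{\eta,n})\to F_\eta(q)$.
\end{theorem}

\begin{proof}
Let $\theta>0$, and let $k$ be an integer with $1\le k\le r/3$. Put $\delta=ne^{-2\theta(r-3k)}$ and $\gamma_\ell=\max\{0,\sech(\ell\theta)-\delta\}$. We first prove that
\begin{equation}\label{eq:finite}
c_r(\cC_{\eta,n})\le\bar c:=\max\Big\{\frac1{1-\rho_k},\ \max_{1\le\ell\le2k}\frac{1+\rho_{\ell-1}}{1+\rho_{\ell-1}\gamma_\ell}\Big\}.
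\end{equation}

For a terminal $i$, define $\hat\xi_i\in\R^{\mathcal N}$ by $\hat\xi_i(o)=e^{-\theta\dist(i,o)}$. Obtain the unit vector $\xi_i$ by setting the entries with $\dist(i,o)>r-2k$ to zero and normalising. Suppose that $\dist(i,j)\le\ell\le2k$. The ratios $\hat\xi_i(o)/\hat\xi_j(o)$ lie in $[e^{-\ell\theta},e^{\ell\theta}]$, so
\[
2\cosh(\ell\theta)\,\hat\xi_i^\top\hat\xi_j\ge|\hat\xi_i|^2+|\hat\xi_j|^2\ge2|\hat\xi_i||\hat\xi_j| .
\]
Each term of $\hat\xi_i^\top\hat\xi_j$ removed by the truncation has $\dist(i,o)+\dist(j,o)\ge2(r-3k)$. These terms add up to at most $\delta$. Truncation does not increase the norms, and it leaves them at least one. Therefore
\begin{equation}\label{eq:corr}
\gamma_\ell\le\xi_i^\top\xi_j\le1 .
\end{equation}

Choose a unit vector $v$ such that $x=N^{1/2}v$ satisfies $x^\top Ax=\mu$, and take the strands for $x$. For each agent $o\in\mathcal N$, put $x^o_i=\xi_i(o)x_i$, and let $z^o$ minimise $\Phi^o$ subject to $z_\cS=x^o$. With $L_\omega=\sum_{o\in\mathcal N}\Phi^o_\omega(z^o)$, \eqref{eq:split} gives
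\begin{equation}\label{eq:sum}
\sum_\omega L_\omega=\sum_o(x^o)^\top A^ox^o\le\sum_o\mu_o\sum_i\xi_i(o)^2v_i^2\le\max_o\mu_o .
\end{equation}
We claim that $\Phi_\omega(\varphi)\le\bar cL_\omega$ for every strand. Note that if $\xi_i(o)\ne0$, then every walk of length at most $2k$ from $i$ lies in the view of $o$.

If the strand has length $m>2k$, its $k$-heads have no term in common. The head at a terminal end $i$ is part of $\Phi_\omega^o$ whenever $x_i^o\ne0$. Since $\sum_o(x_i^o)^2=x_i^2$, we obtain $L_\omega\ge B_{\omega,k}$, and Lemma~\ref{lem:head} applies.

Let $m\le2k$. For each $o$, either $x^o$ vanishes at all terminal ends, or the whole strand lies in the view of $o$. In both cases, $\Phi^o_\omega(z^o)$ is at least the minimum of $\Phi_\omega$ with terminal values $x^o$. If at most one terminal occurs as an end, summing over $o$ gives $L_\omega\ge\Phi_\omega(\varphi)$. If the ends are distinct terminals $i$ and $j$, put $\gamma=\xi_i^\top\xi_j$. Then \eqref{eq:Q} gives
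\[
L_\omega\ge Gx_i^2+G'x_j^2-2\rho\gamma\sqrt{GG'}\,x_ix_j\ge\frac{1+\rho\gamma}{1+\rho}\,Q(x_i,x_j).
\]
For the last step, use the coordinates $\sqrt G\,x_i$ and $\sqrt{G'}\,x_j$. The two forms then have the same eigenvectors, with eigenvalues $1\pm\rho\gamma$ and $1\pm\rho$. The ratio $(1+\rho)/(1+\rho\gamma)$ is nondecreasing in $\rho$ and decreasing in $\gamma$. The claim thus follows from $\rho\le\rho_{m-1}$ and \eqref{eq:corr}.

The claim and \eqref{eq:sum} give $\mu\le\bar c\max_o\mu_o$, and Lemma~\ref{lem:ratio} yields \eqref{eq:finite}. Now fix $k$ and $\theta>\frac12\ln q$. Then $\delta\to0$ along the sequence. Letting $\theta$ decrease to $\frac12\ln q$ gives
\[
\limsup c_r(\cC_{\eta,n})\le\max\{1/(1-\rho_k),\,F_\eta(q)\}.
\]
Since $\rho_k\to0$ as $k\to\infty$ and $F_\eta(q)\ge1$, the upper bound follows.

For the last assertion, apply Lemma~\ref{lem:exp} with $h=1$ and $\Delta=q^\ell+1$, for each admissible $\ell$. Then $\cos\psi_\Delta=\sech(\frac\ell2\ln q)$, and the error term $Cq^r/n$ tends to zero. When $\eta=0$, the supremum in $F_\eta$ is attained at $\ell=1$.
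\end{proof}

\begin{corollary}\label{cor:radius}
Fix $\eta\ge0$ and $0<\varepsilon\le1/6$. Let $r^*(n)$ be the least radius with $c_r(\cC_{\eta,n})\le1+\varepsilon$. For all sufficiently large $n$,
\[
\frac1{30}\sqrt{\frac{1+\eta}\varepsilon}\,\ln n\le r^*(n)\le\frac12\sqrt{\frac{1+\eta}\varepsilon}\,\ln n .
\]
\end{corollary}

\begin{proof}
For $\eta>0$, \eqref{eq:tau} and the inequality $\cosh(j\theta)-1\ge j^2(\cosh\theta-1)$ give $\rho_j\le\eta/(\eta+j^2)$. By the Cauchy--Schwarz inequality, $(j+1)^2\le(\eta+j^2)(1+1/\eta)$. Hence $\ell^2\rho_{\ell-1}\le1+\eta$ for all $\ell$, and this also holds for $\eta=0$. Since $1-\sech\theta\le\theta^2/2$,
\[
F_\eta(q)\le1+\tfrac18(1+\eta)(\ln q)^2 .
\]
Let $r$ be the integer part of the claimed upper bound. Then $n^{1/r}\to q$ with $\ln q=2\sqrt{\varepsilon/(1+\eta)}$, and $F_\eta(q)\le1+\varepsilon/2$. Theorem~\ref{thm:size} gives the upper bound.

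For the lower bound, use Lemma~\ref{lem:exp} with
\[
\Delta=15,\qquad\ell=1+\lfloor\sqrt\eta/2\rfloor,\qquad h=\lfloor(6\varepsilon)^{-1/2}\rfloor .
\]
Then $\psi_\Delta>\pi/3$, so $1-\cos(\psi_\Delta/h)>1/(2h^2)$. Since $\arcosh(1+2/\eta)\le2/\sqrt\eta$, we have $\tau_{\ell-1}\le1$ and $\rho_{\ell-1}>1/2$. Consequently,
\[
\frac{1+\rho_{\ell-1}}{1+\rho_{\ell-1}\cos(\psi_\Delta/h)}\ge1+\frac{\rho_{\ell-1}}{1+\rho_{\ell-1}}\big(1-\cos(\psi_\Delta/h)\big)>1+\frac1{6h^2}\ge1+\varepsilon .
\]
Moreover, $5\ell^2\ge1+\eta$ and $24h^2\ge1/\varepsilon$. If $r$ is at most the claimed lower bound, it follows that
\[
14^{r/(h\ell)}\le n^{\sqrt{120}\,(\ln14)/30}\le n^{0.97}.
\]
The error term in Lemma~\ref{lem:exp} therefore tends to zero uniformly in such $r$, and $c_r(\cC_{\eta,n})>1+\varepsilon$ for large $n$.
\end{proof}

\begin{example}
Consider a ring with unit gains whose number of agents is a multiple of $40$. Every twentieth agent has index $-K$, and the others have index $50$. Then $\eta=100$, and Theorem~\ref{thm:main} gives $c=2$ at radius $9$. With $\cosh\theta=1.01$, solving the ladder recursion on both sides of a short agent gives
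\[
g_o=2\Big(1-\frac{\cosh8.5\theta}{\cosh9.5\theta}\Big)\approx0.2273,\qquad
\lambda_{\max}(A)=2\Big(1-\frac{\sinh9\theta}{\sinh10\theta}\Big)\approx0.2993 .
\]
The second value is attained when consecutive short agents take opposite values. The centralised limit is thus $K\approx3.34$. Condition \eqref{eq:test} certifies consensus for $K\le2.19$, whatever the size of the ring. Condition \eqref{eq:SKS} requires $K<0.5$, and the condition of \cite{PM} requires $K<0.25$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}

For undirected networks of scalar IFP agents with relative surplus at most $\eta$, we determined the least worst-case conservatism of a consensus test at every radius, and gave a test that attains it. The surplus of other agents can be used up to a factor of two from a radius of order $\sqrt{1+\eta}$, whatever the size of the network. Approaching the centralised condition requires a radius that is larger by a factor logarithmic in the number of agents.

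The lower bounds in Theorem~\ref{thm:main} use graphs of large degree, and the exact value under a degree bound remains open. We also do not know whether the bound of Theorem~\ref{thm:size} is attained for every non-integer $q$.

\end{document}
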